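\documentclass[a4paper,11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\newcommand{\lt}{{L^2(\R)}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}

\begin{document}

\title[Arithmetic progressions and Cartesian grids]{Arithmetic progressions and phase retrieval on Cartesian grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study entire functions of order two and finite type whose absolute values agree on a grid $\alpha X+i\Lambda$. Here $X$ is an irregular perturbation of the integers, such as almost every random one, and $\Lambda\subseteq\R$ is any uniformly discrete set of positive upper density. We prove that for small $\alpha$ the quotient of two such functions is periodic. This gives a characterization for Gabor phase retrieval on all of $L^2(\R)$: for every uniformly discrete $\Lambda$, the grid $\alpha X\times\Lambda$ is a uniqueness set for all small $\alpha$ if and only if $\Lambda$ cannot be covered by an arithmetic progression up to a remainder of arbitrarily small density. In particular, $\Lambda$ may be any perturbation $\tilde\Z$ of the integers by a null sequence with nonzero terms. In contrast, a product of two such perturbations can fail to be a uniqueness set at every density.
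\end{abstract}

\maketitle

\section{Introduction and results}

\subsection{General statement}

For two complex-valued functions we write $F\sim H$ if $F=cH$ for a constant with $|c|=1$. A set $\mathcal U\subseteq\C$ is a \emph{uniqueness set for the phase retrieval problem} in a class of entire functions if any two members of the class with $|F|=|H|$ on $\mathcal U$ satisfy $F\sim H$. An arithmetic progression is a set $a\Z+b$ with $a,b\in\R$.

Liehr \cite[Theorem 1.1]{Liehr} proved that a union of parallel lines $\R+i\Lambda$ is a uniqueness set in the class of all entire functions if and only if $\Lambda$ is not contained in an arithmetic progression. His proof starts from the Schwarz reflection principle, by which equality of the moduli on two parallel lines makes $F/H$ periodic (see also \cite{MW}). It therefore needs the modulus on whole lines.

When the lines are sampled, the data lie on a Cartesian grid $X+i\Lambda$. For functions of order two, which is the growth relevant to the Gabor transform, the lines cannot be recovered one at a time. Indeed, the restriction of $|F|^2-|H|^2$ to a line can have about $R^2$ zeros in $[-R,R]$, whereas a uniformly discrete set $X$ has only $O(R)$ points there. This leads to the following question.

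\begin{quote}
\emph{Do arithmetic progressions still account for every failure of uniqueness when the lines are replaced by a uniformly discrete grid?}
\end{quote}

We show that they do, provided that $X$ itself does not imitate an arithmetic progression. Throughout the article,
\[
X=\{x_n:n\in\Z\},\qquad |x_n-n|\le\tfrac14,
\]
and $\overline d(\Lambda)=\limsup_{R\to\infty}\#(\Lambda\cap[-R,R])/(2R)$ is the upper density of $\Lambda\subseteq\R$.

\begin{definition}\label{def:irr}
Let $0<\kappa<1$. We call $X$ \emph{$\kappa$-resonant} at $m\in\Z$ if there are an integer $r\ge1/\kappa$, a real number $a$ with $\sqrt\kappa\le|a|\le r$, a real function $u\in C^3[m-r-1,m+r+1]$, and real numbers $v_{m-r},\dots,v_{m+r}$ such that
\begin{equation}\label{eq:drift}
\int_{m-r-1}^{m+r+1}|u'''|+\sum_{n=m-r}^{m+r-1}|v_{n+1}-v_n|\le\kappa r,
\end{equation}
and such that at least $r/2$ of the indices $n$ with $|n-m|\le r$ satisfy
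\begin{equation}\label{eq:res}
\dist(u(x_n)+v_n,\pi\Z)\le\kappa,\qquad \max_{|x-n|\le1}|u'(x)-a|\le|a|/2.
\end{equation}
We call $X$ \emph{irregular} if there are arbitrarily small $\kappa$ for which the set of integers at which $X$ is $\kappa$-resonant has upper density at most $\kappa$.
\end{definition}

For $u(x)=ax$ and constant $v_n$, condition \eqref{eq:res} says that about a quarter of the points of $X$ around $m$ lie close to an arithmetic progression. Condition \eqref{eq:drift} allows the step and the offset of this progression to drift slowly. Irregularity is typical, even among arbitrarily small perturbations of $\Z$.

\begin{proposition}\label{prop:random}
Let $(p_n)_{n\in\Z}$ be independent, identically distributed random variables with a bounded density supported in $[-\frac14,\frac14]$. Then $\{n+p_n:n\in\Z\}$ is almost surely irregular.
\end{proposition}

On the second factor we impose only a size condition. We call $\Lambda\subseteq\R$ \emph{$(\beta,\vartheta)$-thick} if the set of integers $k$ for which $\Lambda$ meets $[k\beta,(k+1)\beta]$ has upper density at least $\vartheta$. Every uniformly discrete set of positive upper density is $(\beta,\vartheta)$-thick for some $\beta,\vartheta>0$. Our main result reads as follows.

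\begin{theorem}\label{thm:main}
Let $X$ be irregular and let $0<\vartheta\le1$. There exists $\eta>0$ with the following property. Let $\sigma>0$ and $0<\alpha\le\beta$ satisfy $\sigma\alpha\beta\le\eta$, and let $\Lambda$ be $(\beta,\vartheta)$-thick. Suppose that $F\not\sim H$ are entire functions with $|F(z)|+|H(z)|=O(e^{\sigma|z|^2})$ and
\[
|F(z)|=|H(z)|,\quad z\in\alpha X+i\Lambda.
\]
Then the following holds.
\begin{enumerate}
\item The quotient $F/H$ is periodic: there is $t>0$ such that $F(z+it)H(z)=F(z)H(z+it)$ for all $z\in\C$.
\item There are an arithmetic progression $P$ and $R_0>0$ such that, for every $\lambda\in\Lambda\setminus P$ and every $R\ge R_0$, both $F$ and $H$ vanish at $\alpha x_n+i\lambda$ for at least $1.9R$ of the indices $|n|\le R$.
\end{enumerate}
\end{theorem}

Thus the periodicity produced by reflection survives on a discrete set, where no reflection principle is available. Outside one progression, the two moduli can agree on a row only because most samples in that row are zero. The theorem is deterministic, and one irregular set $X$ serves all $\Lambda$ at once. No Diophantine condition is imposed on $\Lambda$.

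\subsection{Gabor phase retrieval from Cartesian grids}

The Gabor transform of $f\in\lt$ is
\[
\mathcal Gf(x,\omega)=\int_\R f(t)e^{-\pi(t-x)^2}e^{-2\pi i\omega t}\,dt.
\]
A set $\mathcal U\subseteq\R^2$ is a \emph{uniqueness set for the Gabor phase retrieval problem} in $\lt$ if $|\mathcal Gf|=|\mathcal Gh|$ on $\mathcal U$ implies $f\sim h$ for all $f,h\in\lt$.

No lattice has this property \cite{AW,GL1}. Grohs and Liehr obtained uniqueness on square-root lattices \cite{GL2}, which are Cartesian grids of infinite density. Grohs, Liehr and Rathmair reached finite density with three perturbed lattices whose union is not uniformly discrete \cite{GLR}. Recently, de Dios Pont, Greilhuber, Liehr and Taylor proved that uniformly discrete uniqueness sets exist, in every dimension and for every window that is a polynomial times a Gaussian \cite{DGLT}. Their sets are assembled from independent random points in annuli, and they have no product structure. On uniformly discrete grids, uniqueness was known for restricted classes of signals, such as $L^2(\R_+)$ \cite[Theorem 1.3]{Liehr}.

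Theorem \ref{thm:main} yields a necessary and sufficient condition on all of $\lt$. We measure how far $\Lambda$ is from lying in a progression by
\[
\Delta(\Lambda)\coloneqq\inf\{\overline d(\Lambda\setminus P):P\text{ an arithmetic progression}\},
\]
and we denote by $R_\theta$ the rotation of $\R^2$ by the angle $\theta$.

\begin{theorem}\label{thm:gabor}
Let $X$ be irregular, let $\theta\in\R$, and let $\Lambda\subseteq\R$ be uniformly discrete. Then $R_\theta(\alpha X\times\Lambda)$ is a uniqueness set for the Gabor phase retrieval problem in $\lt$ for all sufficiently small $\alpha>0$ if and only if $\Delta(\Lambda)>0$. More precisely, for $0<\vartheta\le1$ there is $c=c(X,\vartheta)>0$ such that the following holds.
\begin{enumerate}
\item If $\Delta(\Lambda)<\alpha/8$, then $R_\theta(\alpha X\times\Lambda)$ is not a uniqueness set.
\item If $\Delta(\Lambda)\ge5\alpha$, and $\Lambda$ is $(\beta,\vartheta)$-thick for some $\beta\ge\alpha$ with $\alpha\beta\le c$, then $R_\theta(\alpha X\times\Lambda)$ is a uniqueness set.
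\end{enumerate}
\end{theorem}

This is the fully discrete counterpart of \cite[Theorem 1.2]{Liehr}. For $\theta=-\pi/2$ it describes the setting of ptychography: a Gaussian probe is moved to the positions $\Lambda$, and every diffraction pattern is read on the same uniformly discrete set of frequencies.

The exceptional rows allowed in the definition of $\Delta(\Lambda)$ are caused only by zeros. If no sample vanishes, the condition known for lines is sufficient as it stands.

\begin{corollary}\label{cor:nonzero}
Let $X$ be irregular, let $\Lambda$ be $(\beta,\vartheta)$-thick and not contained in an arithmetic progression, and let $0<\alpha\le\beta$ with $\alpha\beta\le c(X,\vartheta)$. If $f,h\in\lt$ satisfy $|\mathcal Gf|=|\mathcal Gh|>0$ on $R_\theta(\alpha X\times\Lambda)$, then $f\sim h$.
\end{corollary}

\subsection{Perturbations of the integers}

Consider sets of the form
\begin{equation}\label{eq:pert}
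\tilde\Z=\{n+p_n:n\in\Z\},\qquad 0<|p_n|\le\tfrac12,\qquad\lim_{|n|\to\infty}p_n=0.
\end{equation}
By \cite[Corollary 1.4]{Liehr}, the grid $\alpha\Z\times\beta\tilde\Z$ is a uniqueness set in $L^2(\R_+)$. It is not one in $\lt$, since it lies on equidistant parallel lines. Replacing $\Z$ by an irregular set removes the restriction on the support.

\begin{corollary}\label{cor:pert}
For every irregular $X$ there is $c>0$ such that $\alpha X\times\beta\tilde\Z$ is a uniqueness set for the Gabor phase retrieval problem in $\lt$ whenever $\tilde\Z$ is as in \eqref{eq:pert}, $0<\alpha\le\beta$, and $\alpha\beta\le c$. It is never a uniqueness set if $\alpha\beta>8$.
\end{corollary}

The sequence $(p_n)$ may decay arbitrarily fast, and $c$ does not depend on it. One might hope that $X$ could also be taken of the form \eqref{eq:pert}, or that $\Delta(X)>0$ could replace irregularity. Both statements are false.

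\begin{theorem}\label{thm:counter}
For all $\alpha,\beta>0$ there are sets $\tilde\Z_1,\tilde\Z_2$ of the form \eqref{eq:pert} such that $\alpha\tilde\Z_1\times\beta\tilde\Z_2$ is not a uniqueness set for the Gabor phase retrieval problem in $\lt$.
\end{theorem}

We have not optimized the constants. We also do not know an irregular set given by a closed formula.

\section{Proof of Theorem \ref{thm:main}}

After a M\"obius transformation, we are given a meromorphic function $\phi$ that is real on the grid. We assume that $\phi$ is not periodic and study its vertical differences. Since $\phi$ is real at many points of two neighboring rows, these differences must grow rapidly away from the two rows. By the Cauchy--Riemann equations, vertical growth is horizontal oscillation. On a third, distant row, this oscillation is compatible with $\phi$ being real only if $X$ is resonant.

We begin with four lemmas, in which $C$ denotes an absolute constant. They are variants of classical tools: minimum modulus estimates \cite{Levin}, the Hardy--Littlewood maximal inequality, a square function estimate, and the Alexandrov--Bakelman--Pucci method of sliding paraboloids \cite{CC}.

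For $r\ge10$ and $N\ge1$, let $\cA(r,N)$ be the class of entire functions $G$ such that $|G|\le e^N$ on $\{|z|\le16r\}$ and $|G|\ge e^{-N}$ at some point of $\{|z|\le2r\}$.

\begin{lemma}\label{lma:rows}
Let $G\in\cA(r,N)$, let $I=[-r-2,r+2]$, and let $(\xi_n)$ be an increasing sequence with $|\xi_n-n|\le1$.
\begin{enumerate}
\item $G$ has at most $CN$ zeros in $\{|z|\le5r\}$. If $|z_0|\le2r$ and $0<\gamma\le1$, then the mean of $\log|G|$ over the circle $|z-z_0|=\gamma r$ is at least $-CN\log(e/\gamma)$.
\item For all $x\in[-r,r]$ outside a set of measure $r/10$, we have $|G(x+is)|\ge e^{-CN}$ whenever $|s|\le2r$.
\item There is $\nu_G:[-r,r]\to[0,\infty)$ with $\sum_{y\in Y}\nu_G(y)\le CN$ for every $1$-separated $Y\subseteq[-r,r]$, such that the following holds for each $|y|\le r$. All indices range over $|n|\le r$.
\begin{enumerate}
\item $|G(\xi_n+iy)|\ge e^{-CN}$ for all but $r/100+\nu_G(y)$ indices.
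\item There are a real $u\in C^3(I)$ and real numbers $v_n$ such that $G(\xi_n+iy)\in e^{i(u(\xi_n)+v_n)}\R$ and
\[
\int_I|u'''|+\sum_n|v_{n+1}-v_n|\le\nu_G(y),\qquad\sum_n\max_{|x-n|\le2}|u'(x)|\le CN.
\]
\item There is a union $Z$ of at most $\nu_G(y)$ intervals of length $2$ such that $G(\cdot+iy)$ has no zero in $I\setminus Z$ and
\[
\int_{I\setminus Z}\big|\partial_x^3\log|G(x+iy)|\big|\,dx\le\nu_G(y).
\]
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_k$ be the zeros of $G$ in $\{|z|\le5r\}$. Jensen's formula, centered at a point $z_1$ with $|z_1|\le2r$ and $|G(z_1)|\ge e^{-N}$, gives $k\le CN$. Write
\[
G(z)=e^{g(z)}\prod_{j=1}^k\frac{z-a_j}{r},\quad|z|\le5r.
\]
The product has modulus at least $1$ for $|z|=16r$, so $\re g\le N$ by the maximum principle. Also $\re g(z_1)\ge-CN$. Harnack's inequality and the derivative estimates for harmonic functions give
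\[
|\re g|+r|g'|+r^3|g'''|\le CN,\quad|z|\le3r.
\]
The mean of $\log|z-a_j|$ over a circle of radius $\gamma r$ is at least $\log(\gamma r)$, which proves (1). Claim (2) follows from $|x+is-a_j|\ge|x-\re a_j|$, the identity $\int_\R\log^+(r/|x|)\,dx=2r$, and Markov's inequality.

For (3), put $d_j=|y-\im a_j|$ and $\nu_G(y)=CNr^{-2}+C\sum_j(1+d_j)^{-2}$, with $C$ large. The bound for $\sum_{y\in Y}\nu_G(y)$ is immediate. Call $a_j$ near if $d_j<1$ and far otherwise. Let $Z$ be the union of the intervals $[\re a_j-1,\re a_j+1]$ over the near zeros.

At most $\nu_G(y)$ of the points $\xi_n$ lie in $Z$. The others satisfy $|\xi_n+iy-a_j|\ge\max(1,|\xi_n-\re a_j|)$ for every $j$. Hence the sum of $\log^+(1/|G(\xi_n+iy)|)$ over these points is at most $CNr$, and (a) follows from Markov's inequality.

For (b), let $u(x)$ be the sum of $\im g(x+iy)$ and continuous arguments of the factors $x+iy-a_j$ with $a_j$ far. Let $v_n$ be the corresponding sum over the near zeros, evaluated at $\xi_n$, where a zero with $d_j=0$ contributes $0$. A near zero contributes at most $\pi$ to the variation of $(v_n)$. A far zero contributes at most
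\[
2\int_\R|x+iy-a_j|^{-3}\,dx=4d_j^{-2}
\]
to $\int_I|u'''|$, and at most the same amount to the integral in (c). Its contribution to $|u'|$ is at most $d_j/((x-\re a_j)^2+d_j^2)$. Since $d_j\ge1$, the maxima of this function over the intervals $[n-2,n+2]$ have sum at most $C$. This proves (b) and (c).
\end{proof}

\begin{lemma}\label{lma:convex}
Let $R,\rho>0$, let $\mathcal F$ be a family of entire functions, and put
\[
\mu(x)=\sup\{\log|G(x+is)|:G\in\mathcal F,\ s\in\R\}.
\]
Suppose that $\mu(x)\le\rho(R^2+x^2)$ for all $x$, and that $\mu(x')\ge-\rho R^2$ for some $|x'|\le R$. Then $\mu\ge-C\rho R^2$ on $[-R,R]$. If $L\ge C$, then every $x_*\in[-R,R]$ outside a Borel set of measure $CR/L$ admits $b\in\R$ with
\begin{equation}\label{eq:touch}
\mu(x)\le\mu(x_*)+b(x-x_*)+L\rho(x-x_*)^2,\quad x\in\R.
\end{equation}
\end{lemma}

\begin{proof}
The function $\mu$ is convex by the three lines theorem. From $\mu(x)\ge2\mu(x')-\mu(2x'-x)$ we get $|\mu|\le C\rho R^2$ on $[-3R,3R]$. Hence, on $[-2R,2R]$, the slopes of $\mu$ and the mass of the measure $\mu''$ are bounded by $C\rho R$. By the maximal inequality, all $x_*$ outside a set of measure $CR/L$ satisfy $\mu''([x_*-d,x_*+d])\le L\rho d$ for $0<d\le R$. With $b$ the right derivative at $x_*$, this gives \eqref{eq:touch} for $|x-x_*|\le R$. For the remaining $x$ it follows from the upper bound on $\mu$.
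\end{proof}

\begin{lemma}\label{lma:density}
For $\gamma,\eps\in(0,1)$ there is an integer $J_0$ with the following property. Let $E\subseteq[-R,R]$ be measurable. Then for every $y\in E$ outside a set of measure $\gamma R$, and for all but $J_0$ of the numbers $\rho\in2^\Z$ with $\rho\le R$, each interval of length $\eps\rho$ in $[y-4\rho,y+4\rho]$ meets $E$ in measure at least $\gamma\eps\rho/160$.
\end{lemma}

\begin{proof}
For an interval $I$, let $m_I(y,\rho)$ be the mean of $\mathbf 1_E$ over $y+\rho I$, and put $I_0=[-1,1]$. The points $y\in E$ with $m_{I_0}(y,\rho)<\gamma/20$ for some $\rho\le R$ are covered by open subintervals of $[-2R,2R]$ in which $E$ has density below $\gamma/20$. Any compact set of such points has a subcover with overlap at most two. So these points have measure at most $\gamma R/2$.

Partition $[-4,4]$ into equal intervals $I$ of length between $\eps/4$ and $\eps/2$. The Fourier transform of $|I|^{-1}\mathbf 1_I-\frac12\mathbf 1_{I_0}$ is $O_\eps(\min(|\xi|,|\xi|^{-1}))$. Plancherel's theorem therefore gives
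\[
\sum_I\sum_{\rho\in2^\Z}\int_\R|m_I(y,\rho)-m_{I_0}(y,\rho)|^2\,dy=O_\eps(R).
\]
If $J_0$ is large, then for $y$ outside a set of measure $\gamma R/2$ there are at most $J_0$ values of $\rho$ for which one of these differences exceeds $\gamma/40$. For the remaining $y$ and $\rho$, all means $m_I(y,\rho)$ are at least $\gamma/40$. Every subinterval of $[-4,4]$ of length $\eps$ contains one of the intervals $I$, and the claim follows.
\end{proof}

\begin{lemma}\label{lma:abp}
For $\gamma\in(0,1)$ there is $A>2$ with the following property. Let $h\not\equiv0$ be entire with $|h(z)|\le e^{\delta|z|^2}$, where $\delta>0$, and let $R$ be sufficiently large. Then for every $z_*$ in $Q=[-R,R]+i[-R,R]$ outside a set of area $32\gamma R^2$, there is $\omega\in\C$ with
\[
|h(z)|\le\big|h(z_*)e^{\omega(z-z_*)}\big|\,e^{A\delta|z-z_*|^2},\quad z\in\C.
\]
\end{lemma}

\begin{proof}
Let $K$ be the set of points that maximize $\log|h(z)|-A\delta|z-w|^2$ for some $w\in Q$. Every $z_*\in K$ has the asserted property. For large $R$ we have $h\in\cA(R,256\delta R^2)$. By Lemma \ref{lma:rows}(1), the circle $|z-w|=\gamma R$ contains a point where $\log|h|\ge-C_\gamma\delta R^2$. A maximizer $z$ thus satisfies
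\[
(A-2)|z-w|^2\le(A\gamma^2+C_\gamma+4)R^2.
\]
For large $A$ it follows that $K$ is a compact subset of $(1+2\gamma)Q$.

The image of $K$ under $z\mapsto z-(2A\delta)^{-1}\nabla\log|h|(z)$ contains $Q$. On $K$, the Hessian of $\log|h|$ has trace zero and eigenvalues at most $2A\delta$. The Jacobian of the map therefore lies in $[0,1]$ on $K$, and $|K|\ge|Q|$. Hence $|Q\setminus K|\le((1+2\gamma)^2-1)|Q|\le32\gamma R^2$.
\end{proof}

We write $g^*(z)=\overline{g(\bar z)}$. To a pair of entire functions $f,h$ we associate
\begin{align*}
\Theta(z,w)&=f(z)h(w)-h(z)f(w),\\
\Phi_y(\zeta)&=f(\zeta+iy)h^*(\zeta-iy)-h(\zeta+iy)f^*(\zeta-iy).
\end{align*}
For real $x,y$ we have $\Phi_y(x)=2i\im(f\bar h)(x+iy)$. The next statement is the core of the article.

\begin{proposition}\label{prop:period}
Let $X$ be irregular and let $0<\vartheta\le1$. There are $L\ge1$ and $\eta>0$ with the following property. Let $\delta>0$ and $B\ge1$ satisfy $\delta B\le\eta$, and let $\Lambda$ be $(B,\vartheta)$-thick. Let $f$ and $h\not\equiv0$ be entire functions with $|f(z)|,|h(z)|\le e^{\delta|z|^2}$, and suppose that $f\bar h$ is real on $X+i\Lambda$. Then $\phi=f/h$ has a period $it$ with $2B\le t\le2LB$.
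\end{proposition}

\begin{proof}
We choose the parameters in the following order.
\begin{itemize}
\item $L$ is large in terms of $\vartheta$, and $A$ is given by Lemma \ref{lma:abp} with $\gamma=1/L$.
\item $\eps$ is small in terms of $L$, and $T\ge8$ is large in terms of $L$ and $\eps$.
\item $J=2J_0+2$, where $J_0$ is given by Lemma \ref{lma:density} for $\gamma=1/L$ and $\eps$.
\item $\kappa\le1/L$ is a sufficiently small number as in the definition of irregularity.
\item $\eta$ is small in terms of all of the above.
\end{itemize}
Constants $C_0$ are absolute, constants $C$ may depend on $L$, constants $C_\eps$ on $L,\eps$, and constants $C'$ on $L,\eps,T$. They may change from line to line. We put
\[
\mathcal T=\{T\delta,T^2\delta,\dots,T^J\delta\},\qquad\tau'=T^{J+1}\delta.
\]

Assume that $\phi$ has no period $it$ with $t\in[2B,2LB]$. By compactness, $\max_{|z|\le1}|\Theta(z+it,z)|$ is then bounded below by a positive constant for these $t$.

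\textbf{Step 1: choice of a base point.}
Among the integers $k$ for which $\Lambda$ meets $[kB,(k+1)B]$, keep a parity class of upper density at least $\vartheta/2$. Keep one point $\lambda_k\in\Lambda$ in each of the corresponding intervals and discard the rest of $\Lambda$. Now $\Lambda$ is $B$-separated. Let $E$ be the union of the intervals $[kB,(k+2)B)$ over these $k$, and put $\lambda(y)=\lambda_k$ on the $k$-th interval. There are arbitrarily large $R$ with $|E\cap[-R,R]|\ge\vartheta R$. We fix one that is large in terms of $f$, $h$, $X$ and all parameters.

Let $|\lambda|\le KR$ with an absolute constant $K\ge2$, and let $t\in[2B,2LB]$. The three functions
\begin{equation}\label{eq:three}
\Theta(\zeta+i\lambda+it,\zeta+i\lambda),\qquad h^*(\zeta-i\lambda),\qquad h^*(\zeta-i\lambda+it)
\end{equation}
of $\zeta$ belong to $\cA(KR,C_0\delta R^2)$. By Lemma \ref{lma:rows}(1), the logarithm of the modulus of each of them has mean at least $-C_0\delta R^2$ over $|\zeta|=R$. We use this to apply Lemma \ref{lma:convex} to two kinds of families.

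\emph{The first family.} Let $\lambda\in\Lambda\cap[-2R,2R]$ have a successor $\lambda'\in\Lambda$ with $\lambda'-\lambda\le LB$, and put $t=2(\lambda'-\lambda)$. For this paragraph, replace $f,h$ by $f(\cdot+i\lambda),h(\cdot+i\lambda)$. Put $q=hh^*$ and
\[
D_{\psi,\chi}(z,z')=q(z)q(z')\big(\psi(z)-\chi(z')\big),\quad\psi,\chi\in\{\phi,\phi^*\}.
\]
These functions are entire and bounded by $\exp(4\delta(|z|^2+|z'|^2)+C_0\delta R^2)$. For $\tau\in\mathcal T$, consider the family of all functions
\[
\zeta\mapsto D_{\psi,\chi}(\zeta,\zeta+ikt)\,e^{\tau\zeta^2+\tau(\zeta+ikt)^2},\quad k\in\Z.
\]
The associated function in Lemma \ref{lma:convex} is
\[
\mu_{\lambda,\tau}(x)=2\tau x^2+\sup_{\psi,\chi,\ s-s'\in t\Z}\Big(\log|D_{\psi,\chi}(x+is,x+is')|-\tau(s^2+s'^2)\Big).
\]
Since $D_{\phi,\phi}(\zeta+it,\zeta)$ is the product of the functions \eqref{eq:three}, the lemma applies with $\rho=C_0\tau$. In particular $\mu_{\lambda,\tau}\ge-C_0\tau R^2$ on $[-R,R]$. As $\tau\ge8\delta$, for $|x|\le R$ the supremum is attained, and every maximizer satisfies $|s|,|s'|\le R_1$. Here $R_1\ge R$ is a fixed absolute multiple of $R$. By Markov's inequality, for $x_*\in[-R,R]$ outside a set of measure $C_0R/L$, inequality \eqref{eq:touch} holds for at least half of the functions $\mu_{\lambda,\tau}$, $\tau\in\mathcal T$.

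\emph{The second family.} Let $\lambda<\lambda'$ be points of $\Lambda\cap[-2R_1,2R_1]$ at distance at most $LB$, and put $t=2(\lambda'-\lambda)$. Expanding gives
\[
h(\zeta+i\lambda)\Phi_{\lambda'}(\zeta+\tfrac{it}2)-h(\zeta+i\lambda+it)\Phi_\lambda(\zeta)=h^*(\zeta-i\lambda)\Theta(\zeta+i\lambda+it,\zeta+i\lambda).
\]
Hence one of $|\Phi_\lambda|,|\Phi_{\lambda'}|$ is at least $e^{-C_0\delta R^2}$ somewhere in $[-R,R]+i[-2R,2R]$. So for all $\lambda\in\Lambda\cap[-2R_1,2R_1]$ outside an $LB$-separated set, Lemma \ref{lma:convex} applies to the single function $\Phi_\lambda(\zeta)e^{\tau'\zeta^2}$, with $\rho=C_0\tau'$. Let $E_x$ be the set of $y\in E\cap[-R_1,R_1]$ for which this is the case for $\lambda=\lambda(y)$, and for which \eqref{eq:touch} holds at $x_*=x$. The pairs $(x,y)$ with $|x|\le R$ and $y\in(E\cap[-R_1,R_1])\setminus E_x$ have area at most $C_0R^2/L$.

The points $z_*=x_*+iy_*\in Q$ with $y_*\in E$ have area at least $2\vartheta R^2$. The points of $\Lambda$ without a successor within distance $LB$ form an $LB$-separated set. Consequently, after removing a set of area $C_0R^2/L<2\vartheta R^2$, we find a point $z_*$ with the following properties.
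\begin{enumerate}
\item[(i)] The conclusion of Lemma \ref{lma:abp} holds at $z_*$.
\item[(ii)] The point $\lambda=\lambda(y_*)$ has a successor $\lambda'$ within distance $LB$, and \eqref{eq:touch} holds for $\mu_{\lambda,\tau}$ at $x_*$ for all $\tau$ in a set $\mathcal T_*\subseteq\mathcal T$ with $\#\mathcal T_*>J_0$.
\item[(iii)] We have $y_*\in E_{x_*}$, and the conclusion of Lemma \ref{lma:density} holds at $y_*$ for the set $E_{x_*}\subseteq[-R_1,R_1]$.
\item[(iv)] The set $X$ is not $\kappa$-resonant at the integer $m$ nearest to $x_*$.
\end{enumerate}
From now on, $t=2(\lambda'-\lambda)$ with $\lambda,\lambda'$ as in (ii). We will contradict (iv).

\textbf{Step 2: normalization.}
Translate the plane so that $x_*+i\lambda$ becomes the origin. Then $0,t/2\in\Lambda$ and $|z_*|\le2B$, and $X$ consists of the points $\xi_n=x_{m+n}-x_*$. By (i), after multiplying $f$ and $h$ by a common factor $e^{\omega z+\omega'}$, we have $h(z_*)=1$ and $|h(z)|\le e^{A\delta|z-z_*|^2}$. This does not change $\phi$. It multiplies each of $|D_{\psi,\chi}(x+is,x+is')|$ and $|\Phi_y(x+is)|$ by the exponential of an affine function of $x$ alone.

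Hence, for $\tau\in\mathcal T_*$, there are $M>0$ and $b\in\R$ such that
\begin{equation}\label{eq:D}
|D_{\psi,\chi}(x+is,x+is')|\le Me^{bx+\tau(s^2+s'^2)+C\tau x^2},\quad x\in\R,\ s-s'\in t\Z,
\end{equation}
for all $\psi,\chi\in\{\phi,\phi^*\}$, with equality somewhere at $x=0$. Interchanging the variables and conjugating if necessary, we may assume that equality holds for $D_{\phi,\psi}(is_0,is_0')$, where $|s_0'|\le|s_0|$. Put $a=2\tau(s_0+s_0')$ and
\[
\Gamma(\zeta)=e^{(ia-b)\zeta}\,\frac{D_{\phi,\psi}(\zeta+is_0,\zeta+is_0')}{D_{\phi,\psi}(is_0,is_0')}.
\]
By \eqref{eq:D}, we have $\Gamma(0)=1$ and $|\Gamma(\zeta)|\le e^{C\tau|\zeta|^2}$.

Let $g\in\{h,h^*,q\}$. Then $|g(z)|\le e^{C\delta(|z|^2+B^2)}$, and Lemma \ref{lma:rows}(1) gives
\begin{equation}\label{eq:mean}
\frac1{2\pi}\int_0^{2\pi}\log|g(z_0+\gamma Se^{i\theta})|\,d\theta\ge-C\delta S^2\log(e/\gamma)
\end{equation}
for $S\ge\max(2B,\delta^{-1/2})$, $|z_0|\le10S$ and $0<\gamma\le1$. For an entire function $G$, the value of $\log|G|$ at the center of a circle is at most the mean of $\log|Gg|$ minus the mean of $\log|g|$. We refer to this use of \eqref{eq:mean} as \emph{dividing by $g$} on the circle.

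\textbf{Step 3: the heights $s_0$ and $s_0'$.}
We show that, for some $c_1>0$ depending only on $L$,
\begin{equation}\label{eq:heights}
\tau|s_0|\ge c_1,\qquad|s_0'|\le|s_0|/2.
\end{equation}
Put $S=\max(|s_0|,c_1/\tau)$, with $c_1$ to be chosen. Since $\delta\le\delta B\le\eta$, both $S/B$ and $\delta S^2$ are as large as we wish if $\eta$ is small. In particular, we may assume that $t\le\eps S$ and $\log(2S+1)\le\tau S^2$. The functions
\[
G_0(\zeta)=D_{\phi,\phi^*}(\zeta,\zeta),\qquad G_1(\zeta)=D_{\phi,\phi^*}(\zeta+\tfrac{it}2,\zeta-\tfrac{it}2)
\]
are entire multiples of $\Phi_0$ and $\Phi_{t/2}$, so they vanish at every $\xi_n$.

By Lemma \ref{lma:rows}(2), there is $x\in[-S,S]$ such that $|\Gamma(x)|$ and all $|q(x+is)|$ with $|s|\le2S$ are at least $e^{-C\tau S^2}$. Therefore
\[
|\phi(x+is_0)-\psi(x+is_0')|\ge Me^{bx-C\tau S^2}.
\]
The difference on the left telescopes into at most $2S+1$ terms of the form $\pm(\phi(z)-\phi^*(z))$ or $\pm(\phi(z+it)-\phi^*(z))$, with $z\in x+i[-S,S]$. It follows that, for some $j\in\{0,1\}$, the function $M^{-1}e^{-b\zeta}G_j(\zeta)$ has modulus at least $e^{-C\tau S^2}$ at a point with $|\zeta|\le2S$. Together with \eqref{eq:D}, this gives
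\begin{equation}\label{eq:Gj}
M^{-1}e^{-b\zeta}G_j(\zeta)\in\cA(S,C\tau S^2).
\end{equation}
This function has at least $S$ zeros in $\{|\zeta|\le5S\}$. Hence $S\le C\tau S^2$ by Lemma \ref{lma:rows}(1), with $C$ independent of $c_1$. Choosing $c_1<1/C$, we conclude that $S=|s_0|\ge c_1/\tau$.

Next, choose $s''\in[0,t)$ with $s''-s_0\in t\Z$. For $z=\zeta+is_0$, $z'=\zeta+is_0'$ and $z''=\zeta+is''$ we have
\[
q(z'')D_{\phi,\psi}(z,z')=q(z')D_{\phi,\phi}(z,z'')-q(z)D_{\psi,\phi}(z',z'').
\]
On $|\zeta|=\eps S$, the modulus of the right-hand side is at most $M\exp(b\re\zeta+(1+C\eps)\tau S^2+C\delta S^2)$. Dividing by $q(z'')$ on this circle yields
\[
\tau(S^2+s_0'^2)\le(1+C\eps)\tau S^2+C_\eps\delta S^2.
\]
By the choice of $\eps$ and $T$, this proves \eqref{eq:heights}. In particular, $\tau S\le|a|\le3\tau S$.

\textbf{Step 4: choice of a distant row.}
Let $\tau<\tilde\tau$ belong to $\mathcal T_*$, and mark the quantities associated with $\tilde\tau$ by a tilde. Evaluating \eqref{eq:D} at the point of equality for $\tilde\tau$ gives $(\tilde\tau-\tau)\tilde S^2\le\log(M/\tilde M)$. Now consider the mean of $\log|G_j|$ over $|\zeta|=\eps S$. It is at least $\log M-C_\eps\tau S^2$ by \eqref{eq:Gj}, and at most $\log\tilde M+C\eps^2\tilde\tau S^2$ by \eqref{eq:D} for $\tilde\tau$. Hence
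\[
(\tilde\tau-\tau)\tilde S^2\le(C\eps^2\tilde\tau+C_\eps\tau)S^2.
\]
Since $\tilde\tau\ge T\tau$, we obtain $\tilde S\le S/2$.

The numbers $S\le R_1$ belonging to different $\tau\in\mathcal T_*$ thus lie in different intervals $[\rho,2\rho)$ with $\rho\in2^\Z$. As $\#\mathcal T_*>J_0$, we can fix $\tau\in\mathcal T_*$ whose scale $\rho$ is not exceptional in (iii). Put
\[
r=\lfloor\eps S\rfloor,\qquad N=C\eps^2\tau S^2.
\]
Apply (iii) to the interval of length $\eps\rho$ centered at $y_*+s_0$. Each point of $\Lambda$ accounts for measure $2B$ in $E$. We therefore obtain a set $Y\subseteq\Lambda\cap[s_0-r,s_0+r]$ with $\#Y\ge r/(CB)$, such that for each $y\in Y$ there are $M_1>0$ and $b_1,s_1\in\R$ with
\begin{equation}\label{eq:Phi}
|\Phi_y(x+is)|\le M_1e^{b_1x+\tau's^2+C\tau'x^2},\qquad|\Phi_y(is_1)|=M_1e^{\tau's_1^2}.
\end{equation}

We have $\Gamma\in\cA(r,N)$ and $h\in\cA(2S,C\delta S^2)$. By \eqref{eq:mean} and the choice of $T$, also $q(\cdot+is)\in\cA(r,N)$ for all $|s|\le2S$. Note that $\delta S^2B/r\le C_\eps\eta r$. Averaging over $Y$ in Lemma \ref{lma:rows}(3), we can therefore fix $y\in Y$ with
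\begin{equation}\label{eq:goodrow}
\big(\nu_\Gamma+\nu_{q(\cdot+is_0)}+\nu_{q(\cdot+is_0')}\big)(y-s_0)+\nu_h(y)\le C'\eta r.
\end{equation}
Put $y'=y-s_0+s_0'$, so that $y-y'\in t\Z$ and $|y'|\le S/2+r$. Define
\[
\Psi(\zeta)=\psi(\zeta+iy')-\psi^*(\zeta-iy'),\qquad\Xi(\zeta)=q(\zeta+iy')q(\zeta-iy')\Psi(\zeta).
\]
The function $\Xi$ is entire, and $\Psi(x)=2i\im\psi(x+iy')$ for real $x$.

\textbf{Step 5: an upper bound for $\Xi$.}
We show that
\begin{equation}\label{eq:Xi}
|\Xi(\zeta)|\le Me^{b\re\zeta+C'\delta S^2},\quad|\zeta|\le S/2.
\end{equation}
We have $D_{\phi,\phi}(z,z')=h^*(z)h^*(z')\Theta(z,z')$. Translate $z,z'$ simultaneously along a circle of radius $S+|z|+|z'|$, and divide by the two factors $h^*$. By \eqref{eq:D}, this gives
\begin{equation}\label{eq:Theta}
|\Theta(z,z')|\le Me^{b\re z+C\tau(S^2+|z|^2+|z'|^2)},\quad z-z'\in it\Z.
\end{equation}

By \eqref{eq:Phi}, the function $\Gamma_1(\zeta)=e^{(2i\tau's_1-b_1)\zeta}\Phi_y(\zeta+is_1)/\Phi_y(is_1)$ belongs to $\cA(2S,C'\delta S^2)$. By averaging, there is $k\in\Z$ with $|kt-s_1|\le2S$ and $\nu_{\Gamma_1}(kt-s_1)\le C'\eta S$. By Lemma \ref{lma:rows}(3a) and \eqref{eq:goodrow}, all but $S/10$ of the indices $|n|\le2S$ satisfy both $|h(\xi_n+iy)|\ge e^{-C\delta S^2}$ and
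\begin{equation}\label{eq:lower}
|\Phi_y(\xi_n+ikt)|\ge M_1e^{b_1\xi_n+\tau's_1^2-4\tau'|s_1|S-C'\delta S^2}.
\end{equation}
Fix such an index and put $z=\xi_n+iy$. Since $\phi(z)$ is real,
\[
\Phi_y(\xi_n+ikt)=\overline{h(z-ikt)}\,\frac{\Theta(z+ikt,z)}{h(z)}-h(z+ikt)\,\overline{\left(\frac{\Theta(z-ikt,z)}{h(z)}\right)}.
\]
By \eqref{eq:Theta}, the right-hand side has modulus at most $Me^{b\xi_n+C\tau(s_1^2+S^2)}$. We have $C\tau\le\tau'/2$ by the choice of $T$, and $s_1^2/2-4|s_1|S\ge-8S^2$. Comparison with \eqref{eq:lower} thus shows that
\[
M_1e^{b_1x}\le Me^{bx+C'\delta S^2}
\]
for $x=\xi_n$. There are such points on both sides of $[-S,S]$, and the logarithms of both sides are affine in $x$. So the inequality holds on all of $[-S,S]$, and \eqref{eq:Phi} gives
\[
|\Phi_y(\zeta)|\le Me^{b\re\zeta+C'\delta S^2},\quad|\zeta|\le S.
\]

Finally, write
\begin{align*}
\Psi(\zeta)={}&\big(\psi(\zeta+iy')-\phi(\zeta+iy)\big)+\frac{\Phi_y(\zeta)}{h(\zeta+iy)h^*(\zeta-iy)}\\
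&+\big(\phi^*(\zeta-iy)-\psi^*(\zeta-iy')\big),
\end{align*}
and multiply by the four factors $q(\zeta\pm iy)$, $q(\zeta\pm iy')$. By \eqref{eq:D} and the bound just proved, each resulting term has modulus at most $Me^{b\re\zeta+C'\delta S^2}$ for $|\zeta|\le S$. Dividing by $q(\zeta\pm iy)$ on circles of radius $S/2$ proves \eqref{eq:Xi}.

\textbf{Step 6: resonance.}
For real $x$ and $\zeta=x+i(y-s_0)$, consider
\begin{equation}\label{eq:U}
U(x)\coloneqq\phi(x+iy)-\psi(x+iy')=\frac{D_{\phi,\psi}(is_0,is_0')\,e^{(b-ia)\zeta}\,\Gamma(\zeta)}{q(\zeta+is_0)\,q(\zeta+is_0')}.
\end{equation}
Since $\phi$ is real on the grid, we have
\begin{equation}\label{eq:key}
2|\im U(\xi_n)|=|\Psi(\xi_n)|
\end{equation}
whenever the denominator in \eqref{eq:U} does not vanish at $x=\xi_n$. We will see that the argument of $U$ rotates with speed about $|a|$, while $\min(1,|\Psi|/(2|U|))$ varies slowly, up to a negligible error.

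Put $\Xi_1(\zeta)=M^{-1}e^{-b\zeta}\Xi(\zeta)$. We call $\Xi_1$ small if $|\Xi_1|\le1$ on $\{|\zeta|\le2r\}$. If it is not small, then $\Xi_1\in\cA(r,C'\delta S^2)$ by \eqref{eq:Xi}. By averaging, choose a new integer $k$ with $|kt|\le r$ and
\[
\big(\nu_{q(\cdot+iy')}+\nu_{q(\cdot-iy')}+\nu_{\Xi_1}\big)(kt)\le C'\eta r,
\]
where the last term is omitted if $\Xi_1$ is small. Define $w\equiv0$ if $\Xi_1$ is small, and otherwise
\[
w(x)=\frac{|\Psi(x+ikt)|}{2|U(x)|}.
\]

By Lemma \ref{lma:rows}(3a) and $q=q^*$, for all but $r/2$ of the indices $|n|\le r$, the numbers
\[
|\Gamma(\xi_n+i(y-s_0))|,\quad|q(\xi_n+iy)|,\quad|q(\xi_n\pm iy')|,\quad|q(\xi_n\pm iy'+ikt)|
\]
are at least $e^{-CN}$. For these indices and small $\eps$, formula \eqref{eq:U} gives
\[
|U(\xi_n)|\ge Me^{b\xi_n+\tau S^2-|a|r-CN}\ge Me^{b\xi_n+0.9\tau S^2},
\]
while \eqref{eq:D}, applied to $D_{\psi,\psi}$ and $D_{\psi^*,\psi^*}$, gives
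\[
|\Psi(\xi_n+ikt)-\Psi(\xi_n)|\le Me^{b\xi_n+2\tau(S/2+2r)^2+CN}\le Me^{b\xi_n+0.6\tau S^2}.
\]
If $\Xi_1$ is small, then $|\Psi(\xi_n+ikt)|$ obeys the last bound as well. In both cases, \eqref{eq:key} implies
\[
\big||\sin\arg U(\xi_n)|-w(\xi_n)\big|\le e^{-0.3\tau S^2}.
\]
For all $|n|\le r$, put $\theta_n=\arcsin\min(1,w(\xi_n))$, with $\theta_n=0$ if $w(\xi_n)$ is undefined. Since $\tau S^2$ is as large as we wish, each of the indices above admits a sign such that
\begin{equation}\label{eq:sign}
\dist(\arg U(\xi_n)\pm\theta_n,\pi\Z)\le\kappa.
\end{equation}

We claim that $\sum_n|\theta_{n+1}-\theta_n|\le\kappa r/2$. This is trivial if $\Xi_1$ is small. Otherwise, $\log w$ is an affine function plus a signed sum of six functions to which Lemma \ref{lma:rows}(3c) applies with $\nu\le C'\eta r$. Thus, outside a union $Z$ of at most $C'\eta r$ intervals of length $2$, the integral of $|(\log w)'''|$ over $[-r-2,r+2]$ is at most $C'\eta r$.

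Divide $[\xi_{-r},\xi_r]$ into blocks of $\ell$ consecutive gaps, the last one possibly shorter. At most $C'\ell^4\eta r$ blocks meet $Z$ or have $\int|(\log w)'''|>\ell^{-4}$, and each of them contributes at most $\pi\ell/2$ to the sum. On every other block, $\log w$ differs from a quadratic polynomial by at most $C_0\ell^{-2}$. The map $s\mapsto\arcsin\min(1,e^s)$ is monotone, bounded and H\"older continuous of exponent $1/2$. Such a block therefore contributes at most $C_0$. Altogether,
\[
\sum_n|\theta_{n+1}-\theta_n|\le C_0(r/\ell+1)+C'\ell^5\eta r.
\]
The claim follows by choosing first $\ell$ large and then $\eta$ small.

Now apply Lemma \ref{lma:rows}(3b) to $\Gamma$ and to the two factors $q$ in \eqref{eq:U}, and use \eqref{eq:goodrow}. We obtain a real $u\in C^3[-r-2,r+2]$ and real numbers $v_n$ such that $\arg U(\xi_n)\equiv u(\xi_n)+v_n$ modulo $\pi$ for the indices in \eqref{eq:sign}, and
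\[
\int|u'''|+\sum_n|v_{n+1}-v_n|\le C'\eta r\le\frac{\kappa r}2,\qquad\sum_n\max_{|x-n|\le2}|u'(x)+a|\le CN.
\]
For all but $r/2$ indices, the last maximum is at most $2CN/r\le C\eps\tau S\le|a|/2$. At least $r$ indices satisfy both this bound and \eqref{eq:sign}, and at least $r/2$ of them have the same sign in \eqref{eq:sign}. Finally, $r\ge1/\kappa$ and $\sqrt\kappa\le c_1\le|a|\le3\tau S\le r$ by the choice of $\kappa$ and $\eta$.

After undoing the translation, the number $-a$, the function $u$ and the sequence $v_n\pm\theta_n$ show that $X$ is $\kappa$-resonant at $m$. This contradicts (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replace $F,H,\Lambda$ by $F(\alpha\,\cdot),H(\alpha\,\cdot),\Lambda/\alpha$, and put $\delta=\sigma\alpha^2$ and $B=\beta/\alpha$. Then $B\ge1$ and $\delta B\le\eta$. Let
\[
f=c(F+H),\qquad h=ic(F-H),
\]
where $c>0$ is so small that $|f(z)|,|h(z)|\le e^{\delta|z|^2}$. We have $h\not\equiv0$ and $\im(f\bar h)=c^2(|H|^2-|F|^2)$. By Proposition \ref{prop:period}, $\phi=f/h$ has a period $it$ with $0<t\le2LB$. This proves (1).

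Let $P_0=\{y\in\R:\Phi_y\equiv0\}$. This set is $t$-periodic, and $|F|=|H|$ on $\R+iP_0$. Since $F\not\sim H$, the theorem of Liehr quoted in the introduction shows that $P_0$ is contained in an arithmetic progression $P$.

The function $\Phi_y(\zeta)$ is entire in $(y,\zeta)$ and not identically zero. Divide it by a polynomial in $y$ that removes its zeros at the finitely many $y\in P_0\cap[0,t]$. For every $y\in[0,t]$, the quotient is a nonzero function of $\zeta$. Uniformly in these $y$, its maximum modulus on the unit disc is bounded below, and it is $O(e^{4\delta|\zeta|^2})$. By Jensen's formula, there is $R_0\ge\max(t,20)$ such that $\Phi_y$ has at most $C_0\delta R^2$ zeros in $\{|\zeta|\le2R\}$ for all $R\ge R_0$ and all $y\in[0,t]\setminus P_0$.

Let $\lambda\in\Lambda\setminus P$, and choose $y\in[0,t]\setminus P_0$ with $y-\lambda\in t\Z$. Suppose that $F$ and $H$ do not both vanish at $x_n+i\lambda$. Then $\phi(x_n+i\lambda)\in\R\cup\{\infty\}$, and $\phi$ takes this same value at all points $x_n+iy+ikt$. Consequently, $\Phi_y(x_n+ikt)=0$ for every $k\in\Z$. Each such index with $|n|\le R$ thus produces at least $R/t$ zeros in $\{|\zeta|\le2R\}$. The number of such indices is therefore at most $C_0\delta tR\le2C_0L\eta R$. After decreasing $\eta$, this is at most $R/20$, which proves (2).
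\end{proof}

\section{Proof of the consequences and of the remaining statements}

Let $\mathcal B$ denote the Bargmann transform, normalized so that
\begin{equation}\label{eq:barg}
|\mathcal Gf(x,-\omega)|=e^{-\pi|z|^2/2}|\mathcal Bf(z)|,\quad z=x+i\omega.
\end{equation}
It is a linear bijection from $\lt$ onto the Fock space of entire functions $F$ with $\int_\C|F(z)|^2e^{-\pi|z|^2}\,dx\,d\omega<\infty$. Every such function is $O(e^{\pi|z|^2/2})$, see \cite[Section 3.4]{Gro}. The Fock space is rotation invariant, and our hypotheses do not change when $\Lambda$ is replaced by $-\Lambda$. It therefore suffices to study the set $\alpha X+i\Lambda$ in the Fock space.

\begin{proof}[Proof of Theorem \ref{thm:gabor}]
To prove (1), we multiply the counterexample for equidistant lines from \cite{AW,Liehr} by a function that vanishes on the remaining rows. Choose $P=a\Z+b$ with $a\ne0$ and $d\coloneqq\overline d(\Lambda\setminus P)<\alpha/8$. Put
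\[
W(z)=z\prod_w\Big(1-\frac{z^4}{w^4}\Big),
\]
where $w$ runs over the nonzero points of $\alpha X+i(\Lambda\setminus P)$. The number $n(r)$ of these points with $|w|\le r$ is at most $(4d/\alpha+o(1))r^2$. Hence
\[
\log|W(z)|\le\log|z|+\int_0^\infty\frac{4|z|^4\,n(r)}{r(r^4+|z|^4)}\,dr\le\Big(\frac{4\pi d}\alpha+o(1)\Big)|z|^2.
\]
Since $4\pi d/\alpha<\pi/2$, the two functions $W(z)(1\pm ie^{\pi(z-ib)/a})$ belong to the Fock space. They are not equivalent. Their moduli agree on $\R+iP$, where the exponential is real, and both vanish on the rest of the grid.

For (2), let $c=2\eta/\pi$ with $\eta$ from Theorem \ref{thm:main}. Suppose that $F\not\sim H$ belong to the Fock space and have the same modulus on the grid. We may assume that $F\not\equiv0$. Let $P$ be the progression given by Theorem \ref{thm:main}(2). Along a sequence $R\to\infty$, the set $\Lambda\setminus P$ has at least $(10\alpha-o(1))R$ points in $[-R,R]$. Each of them yields at least $1.9R/\alpha$ zeros of $F$ in the disc $\{|z|\le\sqrt2R+\alpha\}$. In total there are at least $(19-o(1))R^2$ zeros in this disc.

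On the other hand, Jensen's formula on the circle of radius $\sqrt e\,r$ shows that $F$ has at most $(e\pi+o(1))r^2$ zeros in $\{|z|\le r\}$. Since $2e\pi<18$, this is a contradiction.

Finally, if $\Delta(\Lambda)=0$, then (1) applies for every $\alpha$. If $\Delta(\Lambda)>0$ and $\beta$ is smaller than the separation constant of $\Lambda$, then $\Lambda$ is $(\beta,\beta\Delta(\Lambda))$-thick. So (2) applies for all small $\alpha$.
\end{proof}

Corollary \ref{cor:nonzero} follows directly from \eqref{eq:barg} and Theorem \ref{thm:main}(2), because $\Lambda\setminus P$ is nonempty for every progression $P$.

\begin{proof}[Proof of Corollary \ref{cor:pert}]
Let $a\ne0$ and $b\in\R$. If $n+p_n\in a\Z+b$ and $|n|$ is large, then
\[
0<\dist\big((n-b)/a,\Z\big)=|p_n/a|.
\]
If $a$ is rational, the distance takes only finitely many values, so this happens for only finitely many $n$. If $a$ is irrational, Weyl's equidistribution theorem shows that it happens for a set of $n$ of density zero. Hence $\Delta(\beta\tilde\Z)=1/\beta$. The set $\beta\tilde\Z$ is uniformly discrete and $(2\beta,1)$-thick, and both claims follow from Theorem \ref{thm:gabor}.
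\end{proof}

We next show that random perturbations are irregular. The proof is a metric entropy argument: there are only exponentially many essentially different drifting progressions, and each of them is very unlikely to fit $X$.

\begin{proof}[Proof of Proposition \ref{prop:random}]
Here $C$ depends only on the bound for the density, and $\kappa$ is small. Suppose that $X$ is $\kappa$-resonant at $m$, with data $r,a,u,(v_n)$. Put $v_{m+r+1}=v_{m+r}$ and, for $|n-m|\le r$,
\[
c_n=\big(u(n)+v_n,\,u'(n),\,u''(n)\big),\qquad e_n=\int_{n-1}^{n+1}|u'''|+|v_{n+1}-v_n|.
\]
Then $\sum e_n\le2\kappa r$. So there is a set $\mathcal N$ of at least $r/4$ indices that satisfy \eqref{eq:res} and $e_n\le8\kappa$. Let $n_0=\min\mathcal N$. After adding one multiple of $\pi$ to all $v_n$, we have $|c_{n_0}|\le Cr$. For the third coordinate, this follows from the mean value theorem, \eqref{eq:res} and \eqref{eq:drift}.

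Let $\hat c_n$ be a point of $\kappa\Z^3$ nearest to $c_n$, and let $V(x,y,z)=(x+y+z/2,\,y+z,\,z)$. Taylor's formula gives $|c_{n+1}-Vc_n|\le Ce_n$. The vectors $\hat c_{n+1}-V\hat c_n$ therefore lie in $\frac\kappa2\Z^3$ and have total length at most $C\kappa r$. This leaves at most $C^r$ possibilities for them. Together with $\hat c_{n_0}$, they determine the sequence $(\hat c_n)$. Since $1/\kappa\le r$, there are at most $(Cr/\kappa)^3\le C^r$ choices for $\hat c_{n_0}$. Thus the pair $(\mathcal N,(\hat c_n))$ belongs to a deterministic list of at most $C^r$ pairs, where $C$ is independent of $\kappa$.

Let $P_n$ be the quadratic polynomial with $(P_n(0),P_n'(0),P_n''(0))=\hat c_n$. For $n\in\mathcal N$, it differs from $u(n+\cdot)+v_n$ by at most $C\kappa$ in $C^1[-\frac14,\frac14]$. On this interval we therefore have
\[
\min|P_n'|\ge\sqrt\kappa/4,\qquad\max|P_n'|\le7\min|P_n'|,
\]
and we remove from the list all pairs that violate these inequalities. Moreover,
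\begin{equation}\label{eq:event}
\dist(P_n(p_n),\pi\Z)\le C\kappa,\quad n\in\mathcal N.
\end{equation}
For a fixed pair in the list, each condition in \eqref{eq:event} confines $p_n$ to a set of measure at most $C\kappa(1+\max|P_n'|)/\min|P_n'|\le C\sqrt\kappa$. By independence, the event that \eqref{eq:event} holds for some $r\ge1/\kappa$ and some pair in the list has probability at most
\[
\sum_{r\ge1/\kappa}C^r(C\sqrt\kappa)^{r/4}\le\kappa.
\]
As $m$ varies, these events are shifts of one another. By Birkhoff's ergodic theorem, the set of $m$ for which they occur almost surely has density at most $\kappa$. Letting $\kappa$ run through a null sequence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Put $a=\pi/\alpha$, $b=\pi/\beta$, and
\[
F_\pm(z)=\cos\frac{az}2\cosh\frac{bz}2\pm\sin\frac{az}2\sinh\frac{bz}2.
\]
These functions have exponential type, so they belong to the Fock space. For $z=x+iy$ we have
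\[
2\sin\tfrac{az}2\,\overline{\cos\tfrac{az}2}=\sin ax+i\sinh ay,\qquad2\sinh\tfrac{bz}2\,\overline{\cosh\tfrac{bz}2}=\sinh bx+i\sin by.
\]
Multiplying and taking real parts, we see that the variables separate:
\begin{equation}\label{eq:sep}
|F_+(z)|^2-|F_-(z)|^2=\sin(ax)\sinh(bx)-\sin(by)\sinh(ay).
\end{equation}
In particular, $F_+\not\sim F_-$.

Fix $0<c<\min(\sinh(b\alpha/2),\sinh(a\beta/2))$. For each $n\in\Z$, the function $\sin(ax)\sinh(bx)$ vanishes at $\alpha n$ and exceeds $c$ at one of the points $\alpha(n\pm\frac12)$. It therefore equals $c$ at a point $\alpha(n+p_n)$ with $0<|p_n|\le\frac12$. Since $|\sin\pi p_n|=c/|\sinh(b\alpha(n+p_n))|$, we have $p_n\to0$. This defines $\tilde\Z_1$. In the same way we obtain $\tilde\Z_2$ such that the even function $\sin(by)\sinh(ay)$ equals $c$ on $\beta\tilde\Z_2$. By \eqref{eq:sep}, we have $|F_+|=|F_-|$ on $\alpha\tilde\Z_1-i\beta\tilde\Z_2$, and the claim follows from \eqref{eq:barg}.
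\end{proof}

\end{document}
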